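# A sharp threshold for global convergence of the tridiagonal QR algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilkinson's shift for a symmetric tridiagonal matrix is the eigenvalue $\lambda$ of the trailing $2\times2$ block that satisfies $|\alpha_n-\lambda|\le\beta_{n-1}$. We determine how far this condition can be relaxed in exact arithmetic. If any eigenvalue of the block with $|\alpha_n-\lambda|\le\tau\beta_{n-1}$ may be used, the QR algorithm converges for all matrices and all choices if and only if $\tau<\sqrt{27/8}$. This freedom yields a modified Wilkinson shift whose order of convergence is at least three for every matrix. For Wilkinson's own shift, the worst-case convergence factor over matrices of all orders is shown to lie between $2/3$ and $\sqrt{2/3}$.

*AMS classification:* 65F15; 15A18

*Keywords:* QR algorithm; Wilkinson's shift; Symmetric tridiagonal matrices

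## 1. Introduction

Let $T$ be a real symmetric tridiagonal matrix of order $n\ge3$, with diagonal $\alpha_1,\dots,\alpha_n$ and positive subdiagonal $\beta_1,\dots,\beta_{n-1}$. A QR step with shift $\lambda$ is

$$T-\lambda I=QR,\qquad \hat T=RQ+\lambda I=Q^{\mathsf T}TQ,$$

where $Q$ is orthogonal and $R$ is upper triangular with nonnegative diagonal $\rho_1,\dots,\rho_n$. If $\sigma_1,\dots,\sigma_{n-1}$ is the subdiagonal of $Q$, then

$$\beta_j=\sigma_j\rho_j,\qquad \hat\beta_j=\sigma_j\rho_{j+1}.\tag{1.1}$$

Repeating the step gives iterates $T^{(1)}=T,T^{(2)},\dots$, and *convergence* means $\beta^{(k)}_{n-1}\to0$. Arithmetic is exact throughout. A shift that is an eigenvalue of $T$ gives $\hat\beta_{n-1}=0$ and ends the iteration, so we assume that this does not occur.

Every shift considered here is an eigenvalue of the trailing $2\times2$ block:

$$(\alpha_{n-1}-\lambda)(\alpha_n-\lambda)=\beta_{n-1}^2.\tag{1.2}$$

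We call $t:=|\alpha_n-\lambda|/\beta_{n-1}$ its *offset*. The offsets of the two roots of (1.2) are reciprocal, and

$$|\alpha_{n-1}-\alpha_n|=|t-1/t|\,\beta_{n-1}.\tag{1.3}$$

We study three rules for choosing the root, and prove the following about them.

**(1) Relaxed shift ($\tau$-shift).** For a fixed $\tau\ge1$, any root with $t\le\tau$ may be taken at each step.

- For $\tau<\tau_*:=\sqrt{27/8}\approx1.837$, convergence is global, at a geometric rate independent of $n$ (Theorem 3.1).
- Convergence can fail for $n=3$ if $\tau=\tau_*$, and for every $n\ge3$ if $\tau>\tau_*$ (Theorem 3.2).

**(2) Modified shift (M-shift).** Take the root *farther* from $\alpha_n$ if $|\alpha_{n-1}-\alpha_n|\le\frac54\beta_{n-1}$, and the nearer root otherwise. Ties are broken arbitrarily.

- Convergence is global, and the order is at least three in the sense that $\liminf\log\beta_{n-1}^{(k+1)}/\log\beta_{n-1}^{(k)}\ge3$ (Theorem 3.3).

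**(3) Wilkinson shift (W-shift).** Take the nearer root. This is the case $\tau=1$.

- Always $\beta^{(k)}_{n-1}\le4(2/3)^{k/2}\beta^{(1)}_{n-1}$, while $\beta_{n-1}$ can decrease by exactly the factor $2/3$ in each of $n-3$ consecutive steps (Theorem 3.4).

Global convergence with the W-shift is due to Wilkinson [11]. Dekker and Traub [3] and Hoffmann and Parlett [4] made it quantitative: $\beta_{n-2}\beta_{n-1}^2$ contracts by the factor $1/\sqrt2$ at each step (see also [8], and [2] for a recent account). Wang [10] lowered this factor to $32/(25\sqrt5)$, which corresponds to about $0.830$ per step for $\beta_{n-1}$. He also proved that $\beta_{n-1}$ itself contracts over any two steps.

The asymptotic rate is analyzed in [1,6,7]. Leite, Saldanha and Tomei [6] found $3\times3$ matrices on which it is strictly quadratic. The mixed strategies of Jiang and Zhang [5] and Wang [10] guarantee a cubic rate by switching to the Rayleigh shift $\alpha_n$.

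Wang's analysis of the W-shift rests on (1.2) and the inequality $t\le1$. We ask how much that inequality can be weakened, and how much his rate can be improved. The first question is answered exactly. For the second we determine the worst-case number of steps within a factor of two.

## 2. Basic relations

### 2.1. Parameters of one step

Write $\beta:=\beta_{n-1}$ and $b:=\beta_{n-2}$. Changing the signs of the shift and of all diagonal entries affects no subdiagonal entry of $\hat T$. In studying one step we therefore assume $\alpha_n>\lambda$. Put

$$q:=\hat\beta/\beta,\qquad D:=(\hat\alpha_{n-1}-\hat\alpha_n)/\hat\beta .$$

The next lemma combines the inverse iteration argument of [4] with the Schur parameterization used in [10].

**Lemma 2.1.** *Let $\lambda$ satisfy (1.2), with offset $t$. There are $x\in\mathbb R$ and $\gamma\in(-1,1)$ such that, with $X:=1+x^2$ and $y:=\sqrt{1-\gamma^2}$,*

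$$q=\frac{tx+\gamma}{X},\qquad \hat b=\beta y\sqrt X,\qquad b\ge\frac{\beta qX}{ty},\qquad \frac tq=x+\frac{D+2x}{X}.\tag{2.1}$$

**Proof.** Let $v:=Qe_n$ and $s:=\sigma_{n-1}$. The last row of $Q$ is $u^{\mathsf T}=(0,\dots,0,s,v_n)$. Set $x:=v_n/s$ and $\gamma:=v_{n-1}/s$. Then $X=s^{-2}$ and $|v_{n-2}|\le sy$. The factorization of $Q$ into plane transformations [10, (2.3)] gives $y=\sigma_{n-2}$.

By symmetry, $(T-\lambda I)v=\rho_ne_n$. In view of (1.2), the last two of these equations say that

$$\beta(tv_n+v_{n-1})=\rho_n=-tb\,v_{n-2}.$$

By (1.1), $\rho_n=\hat\beta/s$ and $\hat b=y\rho_{n-1}=y\beta/s$. The first three relations follow.

Finally, $\hat\alpha_n-\lambda=\rho_nv_n=x\hat\beta$. Hence

$$t\beta=u^{\mathsf T}(\hat T-\lambda I)u=\hat\beta\,(x+s^2D+2sv_n).\qquad\square$$

Define

$$h:=(D+2x)/X,\qquad E:=x+h,\qquad g:=1-xh .$$

Then $E>0$, and

$$t=qE,\qquad\gamma=qg,\qquad EX=D+3x+x^3,\qquad g^2+E^2=X(1+h^2).\tag{2.2}$$

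From (2.1) we also obtain the following bounds, the first by maximizing over $x$:

$$q\le\frac{|\gamma|+\sqrt{\gamma^2+t^2}}2\le|\gamma|+\frac t2,\qquad \frac{\hat b}{b}\le\frac{ty^2}{q\sqrt X},\tag{2.3}$$

$$\hat\beta^2\le qt\,\beta b,\qquad \hat\beta\hat b\le(1+t)\beta^2.\tag{2.4}$$

### 2.2. The spectral measure

The spectral measure $\mu$ of $T$ gives each eigenvalue a weight equal to the squared last component of its unit eigenvector. We use these standard facts (cf. [8]).

- Each probability measure with $n$ atoms belongs to exactly one $T$. The entries of $T$, read from the bottom, are the recurrence coefficients of its orthonormal polynomials.
- The mean of $\mu$ is $\alpha_n$, its variance is $\beta^2$, and its third central moment is $\beta^2(\alpha_{n-1}-\alpha_n)$. The roots of (1.2) are the zeros of its orthogonal polynomial of degree two.
- Since $Qe_n=\rho_n(T-\lambda I)^{-1}e_n$, a QR step acts by

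$$d\hat\mu(\xi)=\rho_n^2(\xi-\lambda)^{-2}\,d\mu(\xi).\tag{2.5}$$

## 3. Convergence of the QR iteration

### 3.1. With the relaxed shift

Fix the constants

$$p:=\frac{38}{135},\qquad\kappa:=\frac{464}{1539},\qquad t_0:=\frac87,\qquad\delta:=\tau_*-\frac1{\tau_*}=\frac{19}{\sqrt{216}},$$

and the functions

$$a(t):=\tfrac49+\kappa\max(t,t_0)^2,\qquad H(t):=\big(a(t)/a(\tau_*)\big)^{20/27}.$$

To a matrix whose shift has offset $t$ we attach two quantities:

$$U:=\beta^{2-p}\,b^{\,p}H(t),\qquad V:=\beta b\,t^{2/3}.$$

Let $\hat t$ be the offset of the shift chosen for $\hat T$, and let $\hat U,\hat V$ be the corresponding quantities. A step is *of the first kind* if $\hat t\le t_0$ or $D>0$. Otherwise it is *of the second kind*.

**Lemma 3.1.** *There is a nondecreasing function $\theta$, with $\theta(t)<1$ for $0<t<\tau_*$, such that the following hold whenever $t,\hat t\le\tau_*$.*

*For a step of the first kind:*

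(a) $\hat U\le\theta(t)U$;

(b) $\hat V\le\max(0.98\,V,\ 1.73\,U)$.

*For a step of the second kind:*

(c) $\hat V\le0.997\,V$;

(d) $\hat U\le0.56\,V$.

The proof uses only Section 2.1 and is given in Appendix A.

**Theorem 3.1.** *Let $1\le\tau<\sqrt{27/8}$. There is an $\eta<1$, depending only on $\tau$, such that for every $T$ and every sequence of $\tau$-shifts,*

$$\beta_{n-1}^{(k)}\le5\,\eta^k\,\beta_{n-1}^{(1)},\qquad k\ge1.$$

**Proof.** Let $\Psi:=\max(V,\frac74U)$ and $\eta^2:=\max(\theta(\tau),0.997)$. Since $1.73/1.75<0.997$ and $\frac74\cdot0.56=0.98$, Lemma 3.1 gives $\hat\Psi\le\eta^2\Psi$ for both kinds of step.

By (2.3) and (2.4) we have $q<2$, $\hat\beta^2\le3V$ and $\hat\beta\hat b\le3\beta^2$. As $\hat U\le(\hat\beta^2)^{1-p}(\hat\beta\hat b)^p$, it follows that $\hat\Psi\le7\beta^2$. Thus for $k\ge3$,

$$(\beta^{(k)})^2\le3\Psi^{(k-1)}\le3\eta^{2(k-3)}\Psi^{(2)}\le21\,\eta^{2(k-3)}(\beta^{(1)})^2,$$

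and $21\eta^{-6}<25$. For $k\le2$, use $q<2$. $\square$

By (1.3), the farther root may therefore be used at will whenever $|\alpha_{n-1}-\alpha_n|\le c\,\beta_{n-1}$, for any fixed $c<\delta\approx1.293$. We now show that the threshold cannot be raised.

**Theorem 3.2.** *Suppose that $n=3$ and $\tau=\tau_*$, or that $n\ge3$ and $\tau>\tau_*$. Then there are a matrix $T$ of order $n$ and a sequence of $\tau$-shifts for which $\beta_{n-1}^{(k)}$ has a positive limit.*

**Proof.** Let

$$T_*:=\begin{bmatrix}-5&5\sqrt5&0\\5\sqrt5&-7&6\sqrt6\\0&6\sqrt6&12\end{bmatrix}.$$

Its eigenvalues are $0$ and $\pm15\sqrt2$. The roots of (1.2) are $20$ and $-15$, and the latter has offset $27/(6\sqrt6)=\tau_*$. We have $T_*+15I=QR$ with

$$Q=\frac1{15}\begin{bmatrix}10&\sqrt5&-2\sqrt{30}\\5\sqrt5&-2&4\sqrt6\\0&6\sqrt6&3\end{bmatrix},\qquad R=\begin{bmatrix}15&6\sqrt5&2\sqrt{30}\\0&15&10\sqrt6\\0&0&15\end{bmatrix}.$$

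The matrix $RQ-15I$ is $T_*$ with the signs of its diagonal reversed. A second step with shift $15$, again of offset $\tau_*$, returns to $T_*$. This settles $n=3$.

Now let $n>3$ and $\tau>\tau_*$. To the eigenvalues $\xi_1,\xi_2,\xi_3$ of $T_*$ add distinct points $\xi_4,\dots,\xi_n>15\sqrt2$. Consider weights $w_i$ on these $n$ points with $\sum w_i=1$. By (2.5), two steps with the farther root define a map $G$ on the weights. It fixes the measure $\mu_*$ of $T_*$, and it is analytic near $\mu_*$ when small negative weights are admitted.

The face $w_4=\dots=w_n=0$ is invariant, so $G'(\mu_*)$ is block triangular. Its block for $w_4,\dots,w_n$ is diagonal, with entries

$$15^4/(\xi_i^2-225)^2\in(0,1).$$

The other block is invertible. To see this, use the coordinates $\log w_i$ on the face, modulo a common constant. One step adds $-2\log|\xi_i-\lambda|$ to them. Its Jacobian determinant is therefore $1+\dot\lambda$, where $\dot\lambda$ is the derivative of the shift in the direction $\dot w_i=2w_i/(\xi_i-\lambda)$. If $\lambda'$ is the other root, then

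$$\sum w_i(\xi_i-\lambda)(\xi_i-\lambda')=0,\qquad\sum w_i(\xi_i-\lambda)(\xi_i-\lambda')^2=0.$$

Differentiating the second identity and using the first gives $\dot\lambda=2$, so the determinant is $3$.

We apply the stable manifold theorem [9, Theorem III.7]. It provides, through a fixed point of a smooth local diffeomorphism, a $C^1$ disc of points whose orbits converge to the fixed point. The disc is tangent to the generalized eigenspace of the eigenvalues of modulus less than one.

Here that eigenspace projects onto the coordinates $w_4,\dots,w_n$. So the disc contains a point with all $n$ weights positive. Along its orbit, $t^{(k)}\to\tau_*<\tau$ and $\beta_{n-1}^{(k)}\to6\sqrt6$. Take for $T$ a sufficiently late iterate. $\square$

**Remark 3.1.** The constants $p$ and $\kappa$ are fitted to this cycle, on which $x=1/\sqrt{24}$, $\gamma=2/3$ and $D=\delta$. Lemma 3.1(a) holds there with equality.

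### 3.2. With the modified shift

By (1.3), the offset of the M-shift is at most $(5+\sqrt{89})/8<1.81<\tau_*$.

**Theorem 3.3.** *With the M-shift, $\beta_{n-1}^{(k)}\to0$ for every $T$, and there is a constant $C$, depending on the orbit, such that*

$$\beta_{n-1}^{(k+1)}\le C^k\big(\beta_{n-1}^{(k)}\big)^3.$$

*Moreover, $\liminf\log\beta_{n-1}^{(k+1)}/\log\beta_{n-1}^{(k)}\ge3$.*

**Proof.** Write $\epsilon_k:=\beta_{n-1}^{(k)}$ and $d_k:=\alpha_{n-1}^{(k)}-\alpha_n^{(k)}$, and let $\ell_k$ be the shift. Theorem 3.1 gives $\sum\epsilon_k<\infty$. Since

$$|\hat\alpha_n-\lambda|\le\rho_n\le\|(T-\lambda I)e_n\|\le3\beta,$$

both $\alpha_n^{(k)}$ and $\ell_k$ converge to an eigenvalue of $T$. Translate so that this eigenvalue is $0$.

Let $\xi_i$ run over the other eigenvalues, with weights $w_i^{(k)}$. Their total weight is comparable to $\epsilon_k^2$. Hence $\alpha_n^{(k)}=O(\epsilon_k^2)$ and $\ell_k=O(\epsilon_k)$. By (2.5),

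$$\epsilon_{k+1}=O(|\ell_k|\epsilon_k)=O(\epsilon_k^2).\tag{3.1}$$

Thus $\epsilon_k$ decays doubly exponentially, and $\sum_{j>k}|\ell_j|=O(\epsilon_k^2)$.

Using (2.5) again, we find positive numbers $Z_k$ and $c_i$ with

$$w_i^{(k)}=Z_kc_i\xi_i^{-2k}\prod_{j\ge k}\Big(1-\frac{\ell_j}{\xi_i}\Big)^2=Z_kc_i\xi_i^{-2k}\Big(1-\frac{2\ell_k}{\xi_i}+O(\epsilon_k^2)\Big).$$

Since $d_k$ is the third central moment divided by the variance,

$$d_k=(1+O(\epsilon_k))F_k-2\ell_k+O(\epsilon_k^2),\qquad F_k:=\frac{\sum c_i\xi_i^{3-2k}}{\sum c_i\xi_i^{2-2k}}.$$

Suppose that $F_k=0$ for all $k$. Then (1.2) becomes $3\ell_k^2=\epsilon_k^2+O(\epsilon_k^3)$, so

$$t^{(k)}\to1/\sqrt3,\qquad|d_k|/\epsilon_k\to2/\sqrt3<5/4.\tag{3.2}$$

This is impossible, because the M-shift has $t^{(k)}\ge1$ whenever $|d_k|\le\frac54\epsilon_k$.

So the numerator of $F_k$ is a nontrivial combination of $k$th powers of distinct positive numbers. Hence $|F_k|\ge c^k$ for some $c\in(0,1)$ and all large $k$. Eventually $|d_k|\ge c^k/2$, the nearer root is taken, and

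$$|\alpha_n^{(k)}-\ell_k|\le\epsilon_k^2/|d_k|.$$

Now (3.1) gives $\epsilon_{k+1}=O(c^{-k}\epsilon_k^3)$. The last assertion follows because $k=o(|\log\epsilon_k|)$. $\square$

**Remark 3.2.** The estimate is slightly weaker than the bound $O(\beta_{n-1}^3)$ known for the mixed shifts [5,10], but it is obtained with roots of (1.2) alone.

Almost all of the range in Theorem 3.1 is needed for this. Applied to the W-shift, the proof shows that the strictly quadratic orbits of [6] satisfy (3.2). On them the offset of the farther root tends to $\sqrt3$. Started from a late iterate, every $\tau$-shift with $\tau<\sqrt3$ must follow the same orbit. Order three for all matrices therefore requires $\tau\ge\sqrt3\approx1.732$.

### 3.3. With the Wilkinson shift

**Theorem 3.4.** *Let the W-shift be used.*

(a) *For every $T$ and $k\ge1$, $\ \beta_{n-1}^{(k)}\le4(2/3)^{k/2}\beta_{n-1}^{(1)}$.*

(b) *There is an absolute constant $C$ such that, for every $n\ge4$, some $T$ of order $n$ satisfies $\|T\|_2\le C\beta_{n-1}^{(1)}$ and*

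$$\beta_{n-1}^{(k)}=(2/3)^{k-1}\beta_{n-1}^{(1)},\qquad1\le k\le n-2.$$

**Proof.** (a) We follow the product $\beta^2b$, as in [4,10]. Put $m:=y^2/X$, so that $x^2+\gamma^2=(1-m)X$. By (2.1), (2.3) and the Cauchy–Schwarz inequality,

$$\frac{\hat\beta^2\hat b}{\beta^2b}\le\frac{t(tx+\gamma)y^2}{X^{3/2}}\le t\sqrt{1+t^2}\;m\sqrt{1-m}\le\frac{2t\sqrt{1+t^2}}{3\sqrt3}.\tag{3.3}$$

For $t\le1$ this is at most $(2/3)^{3/2}$. Also $q\le\frac32$, so (2.4) gives $\hat\beta^3\le\frac94\beta^2b$ and $\hat\beta^2\hat b\le3\beta^3$. Hence

$$(\beta^{(k)})^3\le\tfrac{27}4(2/3)^{3(k-3)/2}(\beta^{(1)})^3,\qquad k\ge3.$$

This implies (a), the cases $k\le2$ being covered by $q\le\frac32$.

(b) We construct a measure that the QR step merely rescales, and then truncate it. Let

$$\xi_j:=(3/2)^j,\qquad w_1:=1,\qquad w_{j+1}:=w_j/(\xi_j-1)^2.$$

Let $\nu_0$ be the probability measure with mean $57/25$ that has weights proportional to $w_j$ at $\xi_j$, $j\ge1$, and its remaining mass at $0$. That mass is positive because $\sum w_j(\xi_j-57/25)>0$. Indeed, the first two terms sum to $-0.9$, the third exceeds $2$, and all later terms are positive.

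Let $\nu_k$ be the image of $\nu_0$ under $\xi\mapsto\ell_k\xi$, where $\ell_k:=(2/3)^k$. The recurrence for $w_j$ says that $(\xi-1)^2\nu_1=\nu_0$. By scaling,

$$(\xi-\ell_k)^2\nu_{k+1}=\ell_k^2\,\nu_k.\tag{3.4}$$

Let $M_j$ be the moments of $\nu_0$. Integrating $1$ and $\xi$ against (3.4) with $k=0$ gives $M_2=3M_1$ and $M_3=\frac{81}8M_1$. The moments about the point $1$ are therefore

$$N_1=\tfrac{32}{25},\qquad N_2=\tfrac{82}{25},\qquad N_3=\tfrac{1681}{200}.$$

Since $N_1N_3=N_2^2$, the number $1$ is a zero of the orthogonal polynomial of degree two. It is the zero nearer to the mean, because $N_1^2=1024/625$ is less than the variance $1026/625$. So any matrix sharing the first three moments of $\nu_k$ has W-shift $\ell_k$ and $\beta=\ell_k\sqrt{1026}/25$.

Put $K:=n-3$, and let $S$ be the tridiagonal matrix of order $n$ built from the first recurrence coefficients of $\nu_K$. Perturb its entry $\alpha_1$, by less than $1$, so that none of $\ell_0,\dots,\ell_{K-1}$ is an eigenvalue. This is possible because consecutive orthogonal polynomials have no common zero. The resulting measure $\mu_K$ has the same moments as $\nu_K$ up to degree $2n-2$.

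For $k<K$, let $\mu_k$ be the normalization of

$$\prod_{j=k}^{K-1}(\xi-\ell_j)^2\,\mu_K .$$

It has $n$ atoms. By (3.4) and $2K+3\le2n-2$, it shares the first three moments of $\nu_k$. By (2.5), the matrices of $\mu_0,\dots,\mu_K$ are consecutive iterates, and they have the stated entries $\beta$.

It remains to bound $\|S\|_2$, since $\|T\|_2\le\|S\|_2+1$. Below, $C$ denotes various absolute constants. The numbers $w_j(3/2)^{j(j-1)}$ lie between two positive constants. Hence the Lagrange basis $L_1,\dots,L_n$ for the nodes $\xi_1,\dots,\xi_n$ satisfies

$$w_jL_i(\xi_j)^2/w_i\le C\,(2/3)^{(j-n)^2+(j-n)+2(n-i)},\qquad i\le n<j.$$

For a polynomial $f$ of degree less than $n$, the Cauchy–Schwarz inequality now yields

$$\sum_{j>n}\xi_jw_jf(\xi_j)^2\le C\xi_n\sum_{i\le n}w_if(\xi_i)^2.$$

Therefore $0\le\int\xi f^2d\nu_0\le C\xi_n\int f^2d\nu_0$, and $\|S\|_2\le C\ell_K\xi_n=\frac{27}8C$. $\square$

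**Remark 3.3.** Over matrices of all orders, the worst-case number of W-steps needed to reach $\beta_{n-1}\le\varepsilon\|T\|_2$ thus lies between

$$\log_{3/2}(1/\varepsilon)-O(1)\qquad\text{and}\qquad2\log_{3/2}(1/\varepsilon)+O(1).$$

We have not determined the exact constant. Note also that the bound in (3.3) is less than $1$ only for $t<1.464\ldots$, well short of $\sqrt3$ and $\tau_*$.

## Appendix A. Upper-bound computations

We prove Lemma 3.1. Put $\Lambda:=g^2+\kappa E^2$. By (2.2),

$$y^2+q^2\Lambda=1+\kappa t^2.\tag{A.1}$$

Since $E^2\ge4xh=4(1-g)$, we always have

$$\Lambda\ge4\kappa(1-\kappa)>0.8423.\tag{A.2}$$

We record that $\kappa\tau_*^2=58/57$, $a(\tau_*)=250/171$ and $a(t_0)=0.83823\ldots$.

Steps of the first kind fall into three cases:

- (i) $\hat t\le t_0$;
- (ii) $\hat t>t_0$, $D=\hat t-1/\hat t\le\delta$, and $x\ge0$;
- (iii) $\hat t>t_0$, $D=\hat t-1/\hat t\le\delta$, and $x<0$.

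In case (iii), $E>0$ forces $|x|<\delta/3$ and $h>0$. Hence $g>1$ and $q<\gamma$.

### A.1. Proof of (a)

By (2.3),

$$\big(\hat U/U\big)^{135/2}\le q^{97}y^{38}t^{19}X^{-19/2}\big(a(\hat t)/a(t)\big)^{50}.\tag{A.3}$$

**Case (iii).** Here

$$q^{97}y^{38}\le\gamma^{97}y^{38}\le(97/135)^{97/2}(38/135)^{19}<e^{-40}.$$

The function $t^{19}(a(\tau_*)/a(t))^{50}$ is largest at $t_0$, where it is less than $e^{31}$. So the right side of (A.3) is less than $1/2$.

For cases (i) and (ii) we prove below that

$$a(\hat t)^{50}E^3\le\tau_*^3\,(24X/25)^{19/2}\Lambda^{50}.\tag{A.4}$$

By (A.1) and the inequality of the arithmetic and geometric means,

$$y^{38}(q^2\Lambda)^{50}\le19^{19}50^{50}69^{-69}(1+\kappa t^2)^{69}.$$

Since $q^{-3}=E^3/t^3$, the right side of (A.3) is then at most

$$\Phi(t):=\frac{19^{19}50^{50}}{69^{69}}\,\tau_*^3\Big(\frac{24}{25}\Big)^{19/2}\,\frac{t^{16}(1+\kappa t^2)^{69}}{a(t)^{50}}.$$

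We have $\frac{19}{69}(1+\kappa\tau_*^2)=\frac59$ and $\frac{50}{69}(1+\kappa\tau_*^2)=a(\tau_*)$. Thus

$$\Phi(\tau_*)=\big(\tfrac59\tau_*\sqrt{24/25}\big)^{19}=1.$$

The function $\Phi$ is strictly increasing. This is clear for $t\le t_0$. For $t>t_0$, its derivative has the sign of $64-140u+486u^2>0$, where $u=\kappa t^2$. So (a) holds with $\theta:=\max(\Phi,\frac12)^{2/135}$.

**Proof of (A.4) in case (i).** Since $E^2\le\tau_*^2\Lambda$ and $X\ge1$, it suffices that

$$a(t_0)^{50}\le(24/25)^{19/2}\Lambda^{97/2}.$$

The logarithm of the left side is less than $-8.81$. By (A.2), that of the right side exceeds $-8.72$.

**Proof of (A.4) in case (ii).** The derivative of $(\delta+3x+x^3)X^{-25/6}$ has the sign of $9-25\delta x-57x^2-16x^4$. Its only positive zero is $x=1/\sqrt{24}$, where $(\delta+3x+x^3)/X=\tau_*$. By (2.2),

$$E\le\tau_*(24X/25)^{19/6}.$$

It remains to prove $\Lambda\ge a(\hat t)$. In this case $g\le1$, and

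$$D=h-(1+g)x,\qquad(1+g)x^2+Dx=1-g.\tag{A.5}$$

Hence $E^2-D^2=(2+g)(2-2g-gx^2)$. Using $\hat t^2=D^2+2-\hat t^{-2}$, we obtain

$$\Lambda-a(\hat t)=(1-2\kappa)g^2-2\kappa g+\big(2\kappa-\tfrac49\big)+\kappa\big[\hat t^{-2}-g(2+g)x^2\big].\tag{A.6}$$

If $g<-2$, then $\Lambda>4>a(\hat t)$. If $-2\le g\le0$, every term in (A.6) is nonnegative.

If $0<g\le1$, hold $g$ fixed and increase $\hat t$ to $\tau_*$, with $D=\hat t-1/\hat t$ and with $x\ge0$ and $h$ determined by (A.5). The number $u:=(1+g)x$ satisfies $u^2+Du=1-g^2\le1$, so $u\le1/\hat t$. Also $dx/dD=-x/(D+2u)$. The derivative of the bracket in (A.6) is therefore at most

$$-\frac2{\hat t^3}+2\Big(1+\frac1{\hat t^2}\Big)\frac{u^2}{D+2u}.$$

This expression increases with $u$ and vanishes at $u=1/\hat t$, so it is nonpositive.

We may thus assume $\hat t=\tau_*$ and $D=\delta$. With $z:=\sqrt{24}\,x\ge0$,

$$gX=\frac{72-19z-3z^2}{72},\qquad EX=\frac{152+72z+z^3}{24^{3/2}}.$$

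Expanding gives

$$X^2\big(\Lambda-a(\tau_*)\big)=\frac{(z-1)^2\,(58z^4+116z^3+6393z^2+88784z+111424)}{2659392}\ge0.\qquad\square$$

### A.2. Proof of (b)

For every step, (2.3) gives

$$\hat V/V\le\omega:=\hat t^{2/3}t^{1/3}y^2/\sqrt X.\tag{A.7}$$

We have $\omega<0.98$ if $|x|\ge1.6$, and also in case (i) if $|x|\ge1$. Exclude these possibilities. By (2.1),

$$\hat V/U\le\hat t^{2/3}X^{1/2-p}\,t^p(qy)^{1-p}/H(t).\tag{A.8}$$

In case (iii), $qy\le\frac12$ and $X<1.19$. Bounding the factors of (A.8) in order gives

$$\hat V/U\le1.5\cdot1.04\cdot1.19\cdot0.61/0.66<1.73.$$

In cases (i) and (ii), (A.1) gives $2qy\sqrt\Lambda\le1+\kappa t^2$. Hence

$$\frac{\hat V}U\le\psi(t)\Big(\frac{\hat t^{180/97}X^{59/97}}{\Lambda}\Big)^{97/270},\qquad\psi(t):=\frac{t^p}{H(t)}\Big(\frac{1+\kappa t^2}2\Big)^{1-p}.$$

The function $\psi$ increases up to $t_0$. On $(t_0,\tau_*]$ its derivative has the sign of $152-530u+288u^2$ with $u=\kappa t^2\in[0.39,1.02]$, which is negative. So $\psi\le\psi(t_0)<1.21$.

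As $1.21\cdot0.37^{-97/270}<1.73$, it suffices to prove

$$\Lambda\ge0.37\,\hat t^{180/97}X^{59/97}.\tag{A.9}$$

**Case (i).** Since $X\le2$, the right side is less than $0.73$, and (A.2) applies.

**Case (ii), $x\le0.6$.** We showed above that $\Lambda\ge a(\hat t)$. The quotient $a(\hat t)/\hat t^{180/97}$ decreases on $[t_0,\tau_*]$ and exceeds $0.47$ at $\tau_*$. On the other hand, $0.37X^{59/97}<0.45$.

**Case (ii), $0.6\le x\le1.6$.** By (2.2), $\Lambda\ge\kappa X(1+h^2)\ge2\kappa(D+2x)$. The function

$$2\kappa(\hat t-1/\hat t+2x)-0.37\,\hat t^{180/97}X^{59/97}$$

is concave in each of $\hat t$ and $x$. Its minimum on $[1,\tau_*]\times[0.6,1.6]$ is therefore attained at a corner. The four corner values exceed $0.27$, $1.12$, $0.12$ and $0.23$. $\square$

### A.3. Proof of (c)

Now $D=1/\hat t-\hat t<0$, and $E>0$ forces $x>0$. Direct expansion gives

$$X\big[Xg-(\hat t-x)E\big]=(\hat t-x)^3/\hat t .$$

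Since $g/E=\gamma/t$, it follows that

$$\hat t\le x+|\gamma|X/t.\tag{A.10}$$

Suppose that $\omega^{3/2}=\hat t\sqrt t\,y^3X^{-3/4}>0.995$. Then $t>0.29$ and $X^{1/4}\le1.002\,\tau_*^{1/3}t^{1/6}y$. Combining this with (A.10) and $xX^{-3/4}\le\sqrt2\cdot3^{-3/4}$ gives

$$\omega^{3/2}\le y^3\big[0.841\,(t/\tau_*)^{1/2}+1.002\,(\tau_*/t)^{1/3}|\gamma|y\big].$$

The right side is convex in $\log t$, so only the endpoints need checking.

- At $t=0.29$ it is less than $0.87$, because $|\gamma|y^4\le16/(25\sqrt5)$.
- At $t=\tau_*$, the inequality $|\gamma|y\le2\gamma^2+y^2/8$ bounds it by $(1-\gamma^2)^{3/2}(0.97+1.88\gamma^2)$. This is largest at $\gamma^2=17/188$, where it is less than $0.99$.

Both bounds contradict the supposition. Hence $\omega\le0.995^{2/3}<0.997$, and (c) follows from (A.7). $\square$

### A.4. Proof of (d)

Put $r:=1-p/2$. The function $\log H$ is convex in $\log t$ on $[t_0,\tau_*]$ and vanishes at $\tau_*$. Also

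$$\log H(t_0)<-0.41<r\log(t_0/\tau_*).$$

Hence $H(\hat t)\le(\hat t/\tau_*)^r$, and (2.1) gives

$$\hat U/V\le t^{1/3}q^{1-p}y^{1+p}\Big(\frac{\hat t}{\tau_*X}\Big)^r.$$

If $t\le\frac13$, then $qy\le\frac23$ by (2.3). The bound is then at most $3^{-1/3}(2/3)^{1-p}<0.52$.

If $\frac13\le t\le\tau_*$, use (2.3) together with $\hat t/X\le\frac12+|\gamma|/t$, which follows from (A.10). They give $\log(\hat U/V)\le F(t,|\gamma|)$, where

$$F(t,\gamma):=\frac{\log t}3+(1-p)\log\frac{\gamma+\sqrt{\gamma^2+t^2}}2+\frac{1+p}2\log(1-\gamma^2)+r\log\frac{1/2+\gamma/t}{\tau_*}.$$

For $0\le\gamma<1$, the function $F$ is convex in $\log t$, so we need only consider $t=\frac13$ and $t=\tau_*$. Each term is concave in $\gamma$, and the third has second derivative less than $-1$. Therefore, for any $\gamma_0\in[0,1)$,

$$F(t,\gamma)\le F(t,\gamma_0)+\tfrac12F_\gamma(t,\gamma_0)^2.$$

At $(t,\gamma_0)=(\tau_*,0.5)$ we have $F<-0.594$ and $|F_\gamma|<0.13$. At $(\frac13,0.7)$ we have $F<-0.717$ and $|F_\gamma|<0.16$. Thus $F<-0.585<\log0.56$ throughout. $\square$

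## References

[1] K. Aishima, T. Matsuo, M. Sugihara, A complete analysis of convergence rate of the tridiagonal QR algorithm with Wilkinson's shift, Technical Report METR 2013-26, University of Tokyo, 2013.

[2] J. Banks, J. Garza-Vargas, N. Srivastava, Global convergence of Hessenberg shifted QR I: Exact arithmetic, arXiv:2111.07976.

[3] T.J. Dekker, J.F. Traub, The shifted QR algorithm for Hermitian matrices, Linear Algebra Appl. 4 (1971) 137–154.

[4] W. Hoffmann, B.N. Parlett, A new proof of global convergence for the tridiagonal QL algorithm, SIAM J. Numer. Anal. 15 (1978) 929–937.

[5] E. Jiang, Z. Zhang, A new shift of the QL algorithm for irreducible symmetric tridiagonal matrices, Linear Algebra Appl. 65 (1985) 261–272.

[6] R.S. Leite, N.C. Saldanha, C. Tomei, The asymptotics of Wilkinson's shift: Loss of cubic convergence, Found. Comput. Math. 10 (2010) 15–36; arXiv:0807.0415.

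[7] R.S. Leite, N.C. Saldanha, C. Tomei, Dynamics of the symmetric eigenvalue problem with shift strategies, arXiv:1108.6030.

[8] B.N. Parlett, The Symmetric Eigenvalue Problem, SIAM, Philadelphia, 1998.

[9] M. Shub, Global Stability of Dynamical Systems, Springer, New York, 1987.

[10] T.-L. Wang, Convergence of the tridiagonal QR algorithm, Linear Algebra Appl. 322 (2001) 1–17.

[11] J.H. Wilkinson, Global convergence of tridiagonal QR algorithm with origin shifts, Linear Algebra Appl. 1 (1968) 409–420.
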